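# Longer Training Costs Only Polynomial Robustness: A Sharp Initialization Bound for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ennadir, Lutzeyer, Vazirgiannis and Bergou bounded the adversarial risk of a $T$-layer Graph Convolutional Network (GCN) after $t$ epochs of gradient descent in terms of its initial weights $W_0$ and limiting weights $W_*$. Their bound grows like $2^{tT}$ and is multiplied by a sum over the walks of the graph. We determine the best possible bound asymptotically in $t$, including its constant. For an $L$-smooth loss, a learning rate $\eta\le 1/L$ and an attack budget $\epsilon$, the worst-case risk is

$$(1+o(1))\;\epsilon\left(\frac{\eta L}{4-\eta L}\cdot\frac{t\,\|W_0-W_*\|_F^2}{T}\right)^{T/2}$$

on every graph and for every pair $W_0\neq W_*$. Our upper bound is non-asymptotic. It improves when the negative curvature of the loss is small, and it does not depend on $t$ for convex losses. The worst case is also approached by cross-entropy training of a tanh GCN. To prove this, we show that such training losses approximate any smooth landscape on a box of positive weights, up to scale and shift.

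## 1 Introduction

The sensitivity of a trained network to adversarial perturbations depends on where training starts and on how long it runs. Ennadir et al. [7] quantified both effects for GCNs [9]. They consider gradient descent on an $L$-smooth loss, with learning rate $\eta\le1/L$, converging to a local optimum $W_*$. Their main result [7, Theorem 2] bounds the adversarial risk under node feature attacks by

$$\epsilon\prod_{i=1}^T\Big(2^t\|W_0^{(i)}\|+2^{t+1}\|W_*^{(i)}\|\Big)\sum_{u\in V}\hat w_u, \tag{1}$$

where $\hat w_u$ is the total normalized weight of the walks of length $T-1$ from $u$. They remark that $2^t$ can be lowered to $(1+\eta L)^t$, which is still exponential.

An upper bound alone does not tell us whether the number of epochs matters. The weights converge, so one might expect a bound in terms of $W_0$ and $W_*$ that is uniform in $t$. One might also suspect that any counterexample needs an artificial loss, unrelated to the network. We settle both points. Our contributions are the following.

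- We replace $2^t$ by $1+\sqrt{ct}$, with an explicit $c\le1/3$ that vanishes for convex losses. The graph enters only through lower-order terms, with a factor that is at most the square root of the walk sum in (1) (Theorem 2).
- We prove that this bound is asymptotically exact for every graph, depth, admissible learning rate, initialization and limit (Theorem 4).
- We show that it remains exact for the cross-entropy loss of a tanh GCN on finite training data (Theorem 6).

## 2 Related Work

**Robustness and Initialization.** Bounding sensitivity by a product of weight norms is standard [3]. The walk sum in (1) comes from Abbahaddou et al. [1]. Sun and Lin [15] use the spectral norm of the propagation matrix to remove degree factors from robust generalization bounds. Zhu et al. [17] and Melamed et al. [11] relate the initialization scale to robustness for particular ReLU models. We know of no earlier lower bound in the setting of (1).

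**Trajectories of Gradient Descent.** The textbook descent lemma [13] and Cauchy–Schwarz give
$$\|W_t-W_0\|_F^2\le \frac{\eta L}{2-\eta L}\,t\,\|W_0-W_*\|_F^2 .$$
An upper bound of order $\sqrt t$ on the weights is therefore folklore. Mu and Klabjan [12] use this type of argument to control weight growth under generalized smoothness. Gupta et al. [8] bound path lengths under convexity or Łojasiewicz-type conditions.

Interpolation inequalities [16] have given exact worst-case rates for the *gradient norm*, for smooth losses [2, 6] and for weakly convex ones [14]. We borrow two ingredients from that literature: the one-step decrease inequality (6), and the rippled one-dimensional slopes on which it is tight.

**Prescribed Loss Landscapes.** Czarnecki et al. [5] find arbitrary patterns in low-dimensional sections of the loss of a large network. Gradient descent need not stay in such a section. We instead fix the network and choose the data, controlling two derivatives in all parameters. The proof adapts the duality argument of Cybenko [4] and the differentiation argument of Leshno et al. [10].

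Combining the sharp decrease inequality of [14] with the usual estimate of the initial loss gap gives a risk bound whose leading term is too large by $((L+\mu)/\mu)^{T/2}\ge2^{T/2}$, where $-\mu$ is the lower curvature bound. The new ingredients here are the argument that removes this factor, a matching trajectory that returns to a prescribed limit, and its realization by training data.

## 3 Graph Adversarial Robustness

### 3.1 Preliminaries

Let $G=(V,E)$ be an undirected graph on $n$ nodes, none of them isolated, with adjacency matrix $A$ and degree matrix $D$. The matrix $\hat A=D^{-1/2}AD^{-1/2}$ is symmetric and entrywise nonnegative. It has spectral norm $1$ and fixes $D^{1/2}\mathbf 1$. The walk weights are $\hat w=\hat A^{T-1}\mathbf 1$.

We write $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\top$ for transposition.

**GCNs.** Given features $H^{(0)}=X\in\mathbb R^{n\times d_0}$, the network computes
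$$H^{(\ell)}=\phi^{(\ell)}\big(\hat AH^{(\ell-1)}W^{(\ell)}\big),\qquad f_W(A,X)=H^{(T)} .$$
Here $W^{(\ell)}\in\mathbb R^{d_{\ell-1}\times d_\ell}$, and each $\phi^{(\ell)}$ is a 1-Lipschitz function applied entrywise. We regard $W=(W^{(1)},\dots,W^{(T)})$ as a point of $\mathbb R^p$ with Euclidean norm $\|W\|_F$.

**Problem Setup.** For $0\le\mu\le L$, let $\mathcal F(\mu,L)$ be the class of differentiable functions $F$ for which $\frac L2|\cdot|^2-F$ and $F+\frac\mu2|\cdot|^2$ are convex. For $C^2$ functions, this means that the Hessian has its spectrum in $[-\mu,L]$. The class $\mathcal F(L,L)$ consists of all $L$-smooth functions, so the choice $\mu=L$ adds nothing to the assumptions of [7].

We assume that the loss $\mathcal L$ belongs to $\mathcal F(\mu,L)$, that $0<\eta\le1/L$, and that the iterates $W_{t+1}=W_t-\eta\nabla\mathcal L(W_t)$ converge to $W_*$. Put

$$R=\|W_0-W_*\|_F,\qquad \nu=\frac{\mu L}{2(\mu+L)},\qquad c=\frac{\eta\nu}{1-\eta\nu},\qquad\rho_t=1+\sqrt{ct}. \tag{2}$$

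For $\mu=L$ we have $c=\eta L/(4-\eta L)\le1/3$. For $\mu=0$ we have $c=0$.

### 3.2 Adversarial Risk

We use the risk of [7], keeping node identities fixed as its proofs do. For feature attacks it is
$$\mathcal R_\epsilon[f]=\mathbb E_X\sup_{\|\Delta\|_2\le\epsilon}\|f(A,X+\Delta)-f(A,X)\|_2 .$$

**Definition 1** ([7]). The function $f$ is *$(\epsilon,\gamma)$-robust* if $\mathcal R_\epsilon[f]\le\gamma$.

Our upper bounds hold for each $X$, even when the output is measured in the larger Frobenius norm.

## 4 On the Exact Effect of Initialization and Epochs

Let $\xi\in\mathbb R^n$ list the Euclidean norms of the rows of $\hat A$. Define
$$\kappa=\min\Big\{\sqrt{\min(d_0,d_1)},\ |\hat A^{T-1}\xi|\Big\},\qquad B_*=\frac1T\Big(\kappa\|W_*^{(1)}\|_2+\sum_{i=2}^T\|W_*^{(i)}\|_2\Big).$$

**Theorem 2.** *Under node feature attacks, for every $t\ge0$, the GCN $f_{W_t}$ is $(\epsilon,\gamma_t)$-robust with*

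$$\gamma_t=\epsilon\left(B_*+\frac{\rho_t\,\|W_0-W_*\|_F}{\sqrt T}\right)^{T}. \tag{3}$$

*Moreover, $\kappa^2\le\sum_u\hat w_u$. If each layer runs gradient descent on its own loss in $\mathcal F(\mu,L)$, then $f_{W_t}$ is also $(\epsilon,\gamma)$-robust with*

$$\gamma=\epsilon\prod_{i=1}^T\Big(\rho_t\|W_0^{(i)}\|_F+(\rho_t+1)\|W_*^{(i)}\|_F\Big). \tag{4}$$

The proof is in Appendix A. We give both forms because the proof of (1) applies smoothness to each layer separately, whereas (3) needs only joint smoothness.

Since $\rho_t\le 2^t$ and $\sum_u\hat w_u\ge1$, the bound (4) improves (1) factor by factor when the norms in (1) are Frobenius norms. If they are spectral norms and the matrices have rank at most $q$, it does so as soon as $\sqrt q\,\rho_t\le2^t$. For the width $16$ used in [7], this holds for $t\ge3$. At their $300$ epochs, $2^{300}$ is replaced by a number that is at most $11$.

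The dependence on $t$ comes from the following property of gradient descent.

**Lemma 3.** *Let $r_k=\|W_k-W_*\|_F$. Then*
$$\sum_{k\ge0}(r_{k+1}-r_k)_+^2\le c\,r_0^2 .$$
*In particular, $r_t\le\rho_tR$.*

The proof is also in Appendix A. The initial loss gap can be as large as $LR^2/2$. However, an iterate whose gap exceeds $\nu r_k^2$ must move *towards* $W_*$. At most $\nu R^2$ of the gap is therefore available for moving away.

The gradient step is $(1+\eta\mu)$-Lipschitz and fixes $W_*$. Hence $\rho_t$ may also be replaced by $\min\{\rho_t,(1+\eta\mu)^t\}$, which helps in the early epochs.

We next show that the leading term of (3) cannot be lowered.

**Theorem 4.** *Fix a graph, a feature distribution, and a GCN with identity activations and $p\ge2$ parameters. Fix $0<\mu\le L$, $0<\eta\le1/L$ and any $W_0\ne W_*$. Let $\mathcal R_t^{\max}$ be the supremum of $\mathcal R_\epsilon[f_{W_t}]$ over all $\mathcal L\in\mathcal F(\mu,L)$ for which $W_*$ is a strict local minimum and gradient descent from $W_0$ converges to $W_*$. Then, as $t\to\infty$,*
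$$\mathcal R_t^{\max}=(1+o(1))\,\gamma_t=(1+o(1))\;\epsilon\left(\frac{c\,t\,\|W_0-W_*\|_F^2}{T}\right)^{T/2}.$$

The proof is in Appendix B. The extremal loss depends on $t$, as it must, since every convergent trajectory is bounded. The theorem has three consequences.

First, a bound that is uniform in time exists over $\mathcal F(\mu,L)$ exactly when $\mu=0$. The uniform bound in [7, Lemma 7] assumed strong convexity.

Second, to leading order the graph plays no role, and the initialization matters only through its distance to the limit.

Third, the layerwise reading is necessary for (1). Take $T\ge2$ and $W_0^{(1)}=W_*^{(1)}=0$ with $W_0\neq W_*$. Then (1) vanishes, although $\mathcal R_t^{\max}\to\infty$ over jointly smooth losses.

## 5 Generalization to Other Models and Attacks

Lemma 3 does not depend on the architecture, so it applies to the other settings of [7]. Let $\Pi_t(k)$ denote $\gamma_t/\epsilon$ with $\kappa$ replaced by $k$, and let $k_0=\sqrt{\min(d_0,d_1)}$.

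**Corollary 5.** *Under the training assumptions of Section 3.1, the following hold at epoch $t$.*

1. *A $T$-layer feed-forward network with 1-Lipschitz activations is $(\epsilon,\epsilon\Pi_t(1))$-robust. Biases are allowed and are included in $R$.*
2. *If $\hat A$ is replaced by any fixed matrix $S$, the network is $(\epsilon,\epsilon\|S\|_2^T\Pi_t(k_0))$-robust under feature attacks. The choice $S=A+I$ gives a Graph Isomorphism Network with one weight matrix per layer.*
3. *If all activations vanish at $0$, then for any two graphs on $V$ without isolated nodes,*
$$\|f_{W_t}(A,X)-f_{W_t}(A',X)\|_F\le T\,\|\hat A-\hat A'\|_2\,\|X\|_2\,\Pi_t(k_0),$$
*and $\|\hat A-\hat A'\|_2\le2\|A-A'\|_2$.*

The proof is in Appendix C. For structural attacks, the growth $4^{tT}$ of [7, Theorem 3] becomes $t^{T/2}$.

## 6 Realization by Training Data

Theorem 4 ranges over all losses allowed by the assumptions. We now show that actual training losses approach the same bound.

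Consider the $T$-layer GCN of width one with tanh activations in every layer. Its weights are scalars $w_1,\dots,w_T$. Train it with the binary cross-entropy
$$\mathcal L(W)=\frac1{|V_{\rm tr}|}\sum_{u\in V_{\rm tr}}\log\big(1+e^{-y_uf_W(A,X)_u}\big),\qquad y_u\in\{\pm1\}.$$
As usual in node classification, the risk is evaluated at the same $(A,X)$, which may contain unlabelled nodes.

**Theorem 6.** *Let $T\ge2$, $h,m\in(0,1]$, $\theta\in(0,1)$ and $W_0\in(0,\infty)^T$. For every sufficiently small $r>0$ and every sufficiently large $t$, there are a finite forest with features and training labels, and a number $L>0$, such that the following hold with $\eta=h/L$ and $\mu=mL$.*

1. *Gradient descent on $\mathcal L$ from $W_0$ converges to a strict local minimum $W_*$ with $r/2\le\|W_0-W_*\|_F\le2r$.*
2. *On a box whose interior contains the trajectory and its limit, $\mathcal L$ coincides with a member of $\mathcal F(\mu,L)$. In particular, Theorem 2 applies.*
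3. *For all sufficiently small $\epsilon>0$, we have $\mathcal R_\epsilon[f_{W_t}]\ge(1-\theta)\gamma_t$.*

Training can thus decrease the loss monotonically and end arbitrarily close to where it began, while passing through a model whose sensitivity is of order $t^{T/2}$. In particular, stopping early can give a far more sensitive model than training to convergence.

The theorem rests on the following approximation result. Both are proved in Appendix D.

**Lemma 7.** *Let $Q=[\alpha,\beta]^T$ with $0<\alpha<\beta$, and let $F\in C^2(Q)$ and $\delta>0$. There are a finite forest with features and training labels, and numbers $a>0$ and $b$, such that $\|a\mathcal L+b-F\|_{C^2(Q)}<\delta$.*

## 7 Conclusion & Limitations

In the framework of [7], the worst-case adversarial risk after $t$ epochs is asymptotically $\epsilon(ctR^2/T)^{T/2}$. Negative curvature is what permits this growth, and cross-entropy training can realize it.

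These are worst-case statements about the change in the output, and they do not predict accuracy on benchmarks. Exactness is asymptotic in $t$. The datasets of Theorem 6 come with no size estimate, and their losses are shown to satisfy the curvature bounds on a box, not globally. We do not treat learning rates above $1/L$, or stochastic and adaptive optimizers.

---

# Supplementary Material

Replacing $(\mathcal L,\eta,\mu)$ by $(\mathcal L/L,\eta L,\mu/L)$ changes neither the iterates nor $c$. In Appendices A and B we therefore take $L=1$ and write $h\in(0,1]$ for the step size. Then
$$\nu=\frac{\mu}{2(1+\mu)},\qquad c=\frac{h\nu}{1-h\nu}=\frac{\mu h}{2+\mu(2-h)} .$$

## A Proof of Lemma 3 and Theorem 2

**Proof of Lemma 3.** Translate the limit to $0$. Write $F$ for the loss, $x_k$ for the iterates, and $g_k=\nabla F(x_k)$. Convergence gives $\nabla F(0)=0$.

A convex function $\Phi$ with $M$-Lipschitz gradient satisfies [13, Theorem 2.1.5]
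$$\Phi(y)\ge\Phi(x)+\langle\nabla\Phi(x),y-x\rangle+\frac{|\nabla\Phi(y)-\nabla\Phi(x)|^2}{2M}.$$
Apply this to $\Phi=F+\frac\mu2|\cdot|^2$ with $M=1+\mu$. With $d=y-x$ and $q=\nabla F(y)-\nabla F(x)$, it becomes
$$2(1+\mu)\big(F(y)-F(x)\big)\ge2(1+\mu)\langle\nabla F(x),d\rangle+|q|^2+2\mu\langle q,d\rangle-\mu|d|^2 .$$

Set $u_k=2(1+\mu)(F(x_k)-F(0))$, so that $u_k\to0$, and set $\beta=2+\mu(2-h)$. The pair $(x,y)=(x_k,0)$ gives

$$u_k\le2\langle g_k,x_k\rangle-|g_k|^2+\mu r_k^2. \tag{5}$$

The pair $(x,y)=(x_{k+1},x_k)$ gives

$$\begin{aligned}u_k-u_{k+1}&\ge2h\langle g_k,g_{k+1}\rangle+|g_k-g_{k+1}|^2+\mu h(2-h)|g_k|^2\\&=h(\beta-1)|g_k|^2+h|g_{k+1}|^2+(1-h)|g_k-g_{k+1}|^2 .\end{aligned} \tag{6}$$

Let $\delta_k=r_{k+1}-r_k$, so that $|\delta_k|\le h|g_k|$. If no $\delta_k$ is positive, there is nothing to prove. Otherwise let $j$ be the first index with $\delta_j>0$. Then $r_j\le r_0$ and $r_{j+1}^2-r_j^2\ge\delta_j^2$. Expanding $|x_j-hg_j|^2$ gives
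$$2\langle g_j,x_j\rangle=h|g_j|^2-\frac{r_{j+1}^2-r_j^2}{h}\le|g_j|^2-\frac{\delta_j^2}{h}.$$
By (5), we obtain $u_j+\delta_j^2/h\le\mu r_0^2$.

Now drop the last term of (6), which is nonnegative, and sum over $k\ge j$:
$$u_j\ge h(\beta-1)|g_j|^2+h\beta\sum_{k>j}|g_k|^2\ge\frac{\beta-1}h\,\delta_j^2+\frac\beta h\sum_{k>j}\delta_k^2 .$$
The two estimates give $\sum_{k\ge j}\delta_k^2\le(\mu h/\beta)r_0^2=cr_0^2$. Finally, Cauchy–Schwarz gives $r_t\le r_0+\sum_{k<t}(\delta_k)_+\le\rho_tr_0$. ∎

**Proof of Theorem 2.** *Sensitivity at fixed weights.* We claim that, for any splitting $W^{(1)}=U+U'$ and any $\|\Delta\|_2\le\epsilon$,

$$\|f_W(A,X+\Delta)-f_W(A,X)\|_F\le\epsilon\big(\kappa\|U\|_2+\|U'\|_F\big)\prod_{i=2}^T\|W^{(i)}\|_2. \tag{7}$$

Let $z^{(\ell)}\in\mathbb R^n$ list the row norms of the difference of the two hidden states at layer $\ell$. The activations are 1-Lipschitz and $\hat A$ is nonnegative. Hence, entrywise,
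$$z^{(\ell)}\le\|W^{(\ell)}\|_2\,\hat Az^{(\ell-1)}\quad(\ell\ge2),\qquad z^{(1)}\le z_U+z_{U'},$$
where $z_Y$ lists the row norms of $\hat A\Delta Y$.

For any $Y\in\mathbb R^{d_0\times d_1}$,
$$|\hat A^{T-1}z_Y|\le\|\hat A\Delta Y\|_F\le\epsilon\|Y\|_F\le\epsilon\sqrt{\min(d_0,d_1)}\,\|Y\|_2 .$$
Also $z_U\le\epsilon\|U\|_2\,\xi$ entrywise. Thus $|\hat A^{T-1}z_U|\le\epsilon\kappa\|U\|_2$ and $|\hat A^{T-1}z_{U'}|\le\epsilon\|U'\|_F$. This proves (7).

*Inserting the trajectory.* Put $e_i=\|W_t^{(i)}-W_*^{(i)}\|_F$. Taking $U=W_*^{(1)}$ in (7) bounds the risk by
$$\epsilon\big(\kappa\|W_*^{(1)}\|_2+e_1\big)\prod_{i\ge2}\big(\|W_*^{(i)}\|_2+e_i\big).$$
Lemma 3 gives $\sum_ie_i\le\sqrt T\rho_tR$. The arithmetic–geometric mean inequality then yields (3).

For (4), take $U=0$ and apply Lemma 3 to each layer. This gives $\|W_t^{(i)}\|_F\le\|W_*^{(i)}\|_F+\rho_t\|W_0^{(i)}-W_*^{(i)}\|_F$, and the triangle inequality finishes the bound.

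*The graph factor.* We have $\xi_v^2=\sum_{u\sim v}1/(\deg u\deg v)$, so $\xi_v^2\le1$ and $\xi_v^2\le(\hat A\mathbf 1)_v$. Let $j$ be the largest even integer not exceeding $T-1$. The spectrum of $\hat A$ lies in $[-1,1]$, so
$$|\hat A^{T-1}\xi|^2\le\xi^\top\hat A^j\xi\le\sum_{u,v}(\hat A^j)_{uv}\frac{\xi_u^2+\xi_v^2}2=\sum_{u,v}(\hat A^j)_{uv}\,\xi_v^2\le\mathbf 1^\top\hat A^{T-1}\mathbf 1 .$$
The last step uses the first bound on $\xi_v^2$ if $j=T-1$, and the second if $j=T-2$. ∎

## B Proof of Theorem 4

We build a loss on which the iterates slide far away along a rippled slope and then return along an almost flat valley.

**Lemma 8.** *Let $p\ge2$, $\mu,h\in(0,1]$ and $\theta\in(0,1)$. There are $M$ and $t_0$ with the following property. Let $x_0,x_*\in\mathbb R^p$ with $R=|x_0-x_*|>0$, let $e$ be a unit vector with $\langle e,x_0-x_*\rangle\ge0$, and let $t\ge t_0$. Then there is $F\in C_c^\infty(\mathbb R^p)$ whose gradient descent iterates $x_k$, with step $h$, satisfy the following.*

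1. *The eigenvalues of $\nabla^2F$ lie in a compact subset of $(-\mu,1)$.*
2. *$x_k\to x_*$, and $\nabla^2F(x_*)$ is positive definite.*
3. *$x_t=x_0+se$ with $s\ge(1-\theta)R\sqrt{ct}$.*
4. *Every iterate is within distance $MR$ of the ray $x_0+[0,\infty)e$.*

**Proof.** Using the rescaling $F\mapsto R^2F((\cdot-x_*)/R)$, we may assume that $x_*=0$ and $|x_0|=1$. For $x\in\mathbb R^p$ write
$$z=\langle x_0,x\rangle,\qquad s=\langle e,x-x_0\rangle,\qquad y=x-x_0-se .$$

*Step 1: ingredients independent of $t$.* Choose $\nu'\in(0,\nu)$ and $\lambda\in(0,1)$ so that $c'=h\nu'/(1-h\nu')$ satisfies $\sqrt{\lambda c'}>(1-\theta)\sqrt c$.

The tent $\min\{z,\mu(1-z)\}$ on $[0,1]$ has area $\nu$. Shrink its support, scale it down, mollify it and integrate. This gives a smooth nondecreasing function $S$ and numbers $\tau,\zeta>0$ with
$$S=0\text{ on }(-\infty,\tau],\qquad S=\nu'\text{ on }[1-2\tau,\infty),\qquad-\mu+\zeta\le S''\le1-\zeta .$$
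Since $|S''|\le1$ and $S'(0)=S'(1)=0$, we have $S'\le1/2$.

Let $P$ be the 1-periodic function equal to $S(z)-\nu'z$ on $[0,1]$. It is smooth, with $P'=-\nu'$ at the integers and $P'\le\frac12-\nu'$ everywhere. Its second derivative obeys the same bounds as $S''$.

Fix three smooth monotone functions with values in $[0,1]$:

- $\chi$, equal to $0$ on $(-\infty,1-2\tau]$ and to $1$ on $[1-\tau,\infty)$;
- $\psi$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$;
- $b$, with $b'=-\lambda$ on a neighbourhood of $[0,1]$ and $b=0$ on $[2,\infty)$. This is possible because $\lambda<1$.

*Step 2: the outward slope.* Put $a=\sqrt{\lambda c'/t}$ and $Z=ta=\sqrt{\lambda c't}$. For $M_1\ge1$ define
$$F_0(x)=\psi\Big(\frac{|y|}{M_1}\Big)\,\psi\Big(\frac{-s}{M_1}\Big)\Big[S(z)\,b(s/Z)+\chi(z)\,\psi(s-Z)\,a^2P(s/a)\Big].$$
For $Z\ge2$, its support lies in the compact convex set
$$K=\{z\ge\tau,\ -2M_1\le s\le2Z,\ |y|\le2M_1\},$$
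and $0\notin K$.

By the product rule, for $a\le1$,
$$\nabla^2F_0=\alpha_1S''(z)\,x_0x_0^\top+\alpha_2\,\chi(z)P''(s/a)\,ee^\top+O(1/M_1+1/Z+a).$$
Here $\alpha_1(x),\alpha_2(x)\in[0,1]$, and the implied constant depends only on Step 1. Since $S''\chi\equiv0$, at most one of the two main terms is nonzero at any point. Fix $M_1$ large and then $t_0$ large. For $t\ge t_0$, the spectrum of $\nabla^2F_0$ then lies in $[-\mu+\zeta/2,\,1-\zeta/2]$.

On the ray $x_0+[0,\infty)e$ we have $z\ge1$. Near the ray, $F_0$ therefore depends only on $s$ and equals
$$\varphi(s)=\nu'b(s/Z)+\psi(s-Z)\,a^2P(s/a).$$
From $aZ=\lambda c'$ we get $\lambda\nu'/Z=a(1/h-\nu')$. Hence $\varphi'(ka)=-a/h$ for $0\le k\le t$. Gradient descent on $F_0$ thus has iterates $x_0+kae$ for $k\le t$, and it reaches $x_0+Ze$ at time $t$.

After enlarging $t_0$, we have on $[0,Z+2]$
$$\varphi'\le-a(1/h-\nu')+a(\tfrac12-\nu')+O(a^2)<0 .$$
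Beyond $Z+2$, we have $\varphi'\le0$ because $b$ is nonincreasing. We may also assume that $|\varphi'|\le1/2$, since $|\varphi'|=O(a+1/Z)$.

*Step 3: the return valley.* The open convex set $C=\{|y|<3M_1,\ s>-3M_1\}$ contains $K$ and $0$. Choose a smooth embedded unit-speed arc $\Gamma$ in $C$, defined on a neighbourhood of an interval $[0,\sigma_*]$, such that:

- $\Gamma(\sigma)=x_0+\sigma e$ for $\sigma\le2Z+3$;
- $\Gamma(\sigma)\notin K$ for $\sigma>2Z$;
- $\Gamma(\sigma_*)=0$, and $\Gamma$ is straight near $\sigma_*$.

Such an arc exists in a plane containing the ray and $0$. In that plane $K$ is a compact convex polygon inside $C$, and the arc leaves the polygon and goes around it to $0$.

In a thin tube around $\Gamma$, the parameter $\pi(x)$ of the nearest point of $\Gamma$ is smooth, and so is $\operatorname{dist}(x,\Gamma)^2$. Let $J\in C_c^\infty(\mathbb R^p)$ agree near $\Gamma([0,\sigma_*])$ with
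$$\tfrac12(\pi(x)-\sigma_*)^2+\tfrac12\operatorname{dist}(x,\Gamma)^2 .$$
Then $\nabla J(\Gamma(\sigma))=(\sigma-\sigma_*)\Gamma'(\sigma)$ for $\sigma\in[0,\sigma_*]$. Moreover, $J=\frac12|x|^2$ on a ball $\mathcal B$ centred at $0$ and disjoint from $K$.

Set $F=F_0+\delta J$, with $\delta>0$ small depending on $t$. Property 1 holds, and $\nabla^2F(0)=\delta I$.

*Step 4: the trajectory.* On $\Gamma([0,2Z+2])$, the vector $-\nabla F$ is a multiple of $e$ with coefficient in $[\delta,1]$. The iterates therefore advance along the ray and land in $\Gamma([2Z+1,2Z+2])$ after finitely many steps. As $\delta\to0$, the first $t$ iterates tend to those of $F_0$. Since $Z>(1-\theta)\sqrt{ct}$, property 3 follows.

Outside $K$, the iteration is Euler's scheme with step $h\delta$ for $\dot x=-\nabla J(x)$. The solution starting at $\Gamma(\sigma_1)$ is
$$v\mapsto\Gamma\big(\sigma_*-(\sigma_*-\sigma_1)\exp(-v)\big).$$
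For $\sigma_1\in[2Z+1,2Z+2]$, these solutions stay in a fixed compact subset of $C\setminus K$. They enter $\frac12\mathcal B$ within a time independent of $\sigma_1$ and $\delta$.

Because $J\in C_c^\infty$, Euler's error over a bounded time interval is $O(\delta)$, uniformly in the starting point. For small $\delta$, the iterates thus remain in $C\setminus K$ and enter $\mathcal B$. From then on $x_{k+1}=(1-h\delta)x_k$. This proves property 2, and property 4 with $M=5M_1$. ∎

**Proof of Theorem 4.** Theorem 2 gives $\mathcal R_t^{\max}\le\gamma_t$, and (3) gives $\gamma_t\sim\epsilon(ctR^2/T)^{T/2}$.

For the lower bound, let $E^{(i)}$ be the $d_{i-1}\times d_i$ matrix whose only nonzero entry is a $1$ in position $(1,1)$. Take $e=\pm(E^{(1)},\dots,E^{(T)})/\sqrt T$, with the sign chosen so that $\langle e,W_0-W_*\rangle\ge0$. For large $t$, Lemma 8 gives an admissible loss with $W_t=W_0+se$ and $s\ge(1-\theta)R\sqrt{ct}$.

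The $(1,1)$ entry of $Y=W_t^{(1)}\cdots W_t^{(T)}$ has absolute value $(s/\sqrt T)^T+O(s^{T-1})$. With identity activations, the attack $\Delta$ changes the output by $\hat A^T\Delta Y$.

Let $v$ be a unit vector with $\hat Av=v$, and let $\Delta$ have first column $\epsilon v$ and all other columns zero. The change in the output then has norm at least $\epsilon|Y_{11}|$, for every $X$. Hence $\liminf_t\mathcal R_t^{\max}/\gamma_t\ge(1-\theta)^T$. Let $\theta\to0$. ∎

## C Proof of Corollary 5

Write $N_\ell=\|W_t^{(1)}\|_F\prod_{i=2}^\ell\|W_t^{(i)}\|_2$. As in Appendix A, Lemma 3 and the arithmetic–geometric mean inequality give
$$\prod_{i=1}^T\|W_t^{(i)}\|_2\le\Pi_t(1),\qquad N_T\le\Pi_t(k_0).$$

The first product bounds the Lipschitz constant of a feed-forward network. This proves part 1.

For part 2, the change at the first layer has Frobenius norm at most $\epsilon\|S\|_2N_1$. Each later layer multiplies this by at most $\|S\|_2\|W_t^{(\ell)}\|_2$.

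For part 3, both graphs satisfy $\|H^{(\ell)}\|_F\le\|X\|_2N_\ell$. Put $\omega=\|\hat A-\hat A'\|_2$, and let $D_\ell$ be the Frobenius distance between the two hidden states at layer $\ell$. Then $D_0=0$ and
$$D_\ell\le\|W_t^{(\ell)}\|_2D_{\ell-1}+\omega\|X\|_2N_\ell .$$
By induction, $D_T\le T\omega\|X\|_2N_T$. Finally, $\omega\le2$, while $\|A-A'\|_2\ge1$ whenever $A\neq A'$. ∎

## D Proof of Lemma 7 and Theorem 6

**Proof of Lemma 7.** Write $Q_i=[\alpha,\beta]^i$, with the convention $C^2(Q_0)=\mathbb R$.

*Step 1: a dense cone.* Let $\psi(z)$ be either $\tanh z$ or $\log(1+e^{-\tanh z})$. Both functions are smooth, bounded and strictly monotone, and their derivatives decay exponentially. Their odd parts are $\tanh$ and $-\frac12\tanh$, so $\psi^{(k)}(0)\ne0$ for every odd $k$.

We claim that the convex cone generated by the constants $\pm1$ and the functions
$$\psi\big(w_i\,g(w_1,\dots,w_{i-1})\big),\qquad g\in C^2(Q_{i-1}),$$
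is dense in $C^2(Q_i)$. By the Hahn–Banach theorem, it suffices to show that a continuous linear functional $\Lambda$ that is nonnegative on this cone vanishes. Note that $\Lambda(1)=0$.

Fix $g>0$ and put $q=w_ig$. The functions $u_\pm(a)=\Lambda(\psi(\pm aq))$ are smooth and nonnegative. A change of variables, as in Frullani's integral, gives
$$\int_{1/N}^N\big[\psi(\pm aq)-\psi(\pm a)\big]\frac{da}a=\int_1^q\big[\psi(\pm Nz)-\psi(\pm z/N)\big]\frac{dz}z .$$
The range of $q$ is a compact subset of $(0,\infty)$. On such sets, the bracket on the right converges in $C^1$ to $\psi(\pm\infty)-\psi(0)$. So the right side converges in $C^2(Q_i)$ to $(\psi(\pm\infty)-\psi(0))\log q$. Applying $\Lambda$ yields
$$0\le\int_0^\infty u_\pm(a)\,\frac{da}a=\big(\psi(\pm\infty)-\psi(0)\big)\,\Lambda(\log q).$$
The two coefficients have opposite signs. Hence $\Lambda(\log q)=0$, and $u_+$ vanishes on $(0,\infty)$.

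Differentiating $u_+$ at $0$ gives $\Lambda(w_i^kg^k)=0$ for all odd $k$. Every positive $C^2$ function is of the form $g^k$, and the positive functions span $C^2(Q_{i-1})$. So $\Lambda$ annihilates $w_i\,P(w_1,\dots,w_{i-1},w_i^2)$ for every polynomial $P$. These functions are dense in $C^2(Q_i)$, because $w_i\ge\alpha>0$ and polynomials are dense in $C^2$ of a box. Thus $\Lambda=0$, which proves the claim.

For $\psi=\tanh$, the constants can be omitted from the generators, since $\tanh(\pm Nw_i)\to\pm1$ in $C^2(Q_i)$.

*Step 2: trees.* A *tree of height $i$* is a finite rooted tree with all leaves at depth $i$. Its leaves carry real features, and its other nodes carry the feature $0$. Every root will eventually receive a parent, so we let $\deg\tau$ be the number of children of the root of $\tau$ plus one.

For $i=0$, let $o_\tau$ be the feature of the single node. For $i\ge1$, define
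$$g_\tau=\sum_{\tau'}\frac{o_{\tau'}}{\sqrt{\deg\tau\,\deg\tau'}}\in C^2(Q_{i-1}),\qquad o_\tau=\tanh(w_ig_\tau),$$
where $\tau'$ runs over the subtrees rooted at the children of the root.

Give the root of a tree of height $T$ a parent with feature $0$, and run the GCN. A node at height $j$ is at distance at least $j$ from every nonzero feature. Since $\tanh0=0$, its state vanishes at all layers before $j$. At layer $j$, it therefore receives $0$ from its parent. By induction, its state at layer $j$ is $o_\tau$, where $\tau$ is the subtree rooted at that node.

We claim that the functions $g_\tau$, for $\tau$ of height $i$, are dense in $C^2(Q_{i-1})$. For $i=1$, a single leaf produces any real number.

Suppose the claim holds for $i$. The map $g\mapsto\tanh(w_ig)$ is continuous in the $C^2$ norms. By Step 1, the finite sums $\sum_j\lambda_jo_{\tau_j}$, with $\lambda_j\ge0$ and $\tau_j$ of height $i$, are then dense in $C^2(Q_i)$.

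Given such a sum and a large integer $N$, form a root with $N^2-1$ children. For each $j$, let $\lfloor N\lambda_j\sqrt{\deg\tau_j}\rfloor$ of the subtrees be copies of $\tau_j$. Let the remaining subtrees be paths of height $i$ with zero features. The resulting tree $\tau$ has $\deg\tau=N^2$ and
$$g_\tau=\sum_j\frac{\lfloor N\lambda_j\sqrt{\deg\tau_j}\rfloor}{N\sqrt{\deg\tau_j}}\;o_{\tau_j}\ \longrightarrow\ \sum_j\lambda_jo_{\tau_j}\qquad(N\to\infty).$$
This proves the claim for $i+1$.

*Step 3: the dataset.* The root of a tree $\tau$ of height $T$, labelled $+1$, has loss $\psi(w_Tg_\tau)$, where $\psi(z)=\log(1+e^{-\tanh z})$. By Steps 1 and 2, $F$ is at $C^2(Q)$-distance less than $\delta$ from some function
$$b+\sum_j\lambda_j\,\psi(w_Tg_{\tau_j}).$$
We may take the sum to be nonempty and the $\lambda_j$ to be positive rationals.

Take disjoint copies of the trees $\tau_j$, each with its added parent, in numbers proportional to the $\lambda_j$. Label their roots $+1$. The sum above then equals $a\mathcal L$ with $a=\sum_j\lambda_j$. ∎

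Negating both the features and the label of a tree leaves its loss unchanged. By duplicating the forest, the two classes can therefore be made equally large.

**Proof of Theorem 6.** Choose $\theta'\in(0,1/2)$ with $\big(\frac{1-\theta'}{1+\theta'}\big)^T>1-\theta$. Let $M$ be given by Lemma 8 for the parameters $(m,h,\theta')$, and let $r<\min_iW_0^{(i)}/M$. Apply that lemma with
$$x_0=W_0,\qquad e=\mathbf 1/\sqrt T,\qquad x_*=W_0-re,$$
and call the resulting function $F$.

The trajectory of $F$ is bounded because it converges. By property 4, its closure lies in $(0,\infty)^T$. Choose boxes $Q'\subset\operatorname{int}Q$, with $Q=[\alpha,\beta]^T$ and $\alpha>0$, such that this closure lies in $\operatorname{int}Q'$. Let $\chi$ be a smooth cutoff supported in $\operatorname{int}Q$ and equal to $1$ on $Q'$. Take $\mathcal L$, $a$ and $b$ from Lemma 7, and set
$$\tilde F=F+\chi\cdot(a\mathcal L+b-F).$$
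With $t$ fixed, $\|\tilde F-F\|_{C^2(\mathbb R^T)}=O(\delta)$. By property 1, $\tilde F\in\mathcal F(m,1)$ for small $\delta$.

*Convergence.* By property 2, there are $\lambda>0$ and a closed ball $\mathcal B\subset\operatorname{int}Q'$ centred at $x_*$ on which $\nabla^2F\succeq2\lambda I$. For small $\delta$, the map $x\mapsto x-h\nabla\tilde F(x)$ is a $(1-h\lambda)$-contraction on $\mathcal B$, and it moves $x_*$ by $O(\delta)$. It therefore maps $\mathcal B$ into itself. Its fixed point $W_*=x_*+O(\delta)$ is a strict local minimum of $\tilde F$.

Some iterate of $F$, of index at least $t$, lies in $\operatorname{int}\mathcal B$. Up to that index, the iterates of $\tilde F$ differ from those of $F$ by $O(\delta)$. So the trajectory of $\tilde F$ stays in $\operatorname{int}Q'$ and converges to $W_*$. For small $\delta$ we also have $|R-r|\le\theta'r$.

On $Q'$, we have $\mathcal L=(\tilde F-b)/a$. Take $L=1/a$, so that $(\tilde F-b)/a\in\mathcal F(mL,L)$. Gradient descent on $\mathcal L$ with $\eta=h/L$ then has the same trajectory as gradient descent on $\tilde F$ with step $h$. This proves parts 1 and 2.

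*The attack.* The entries of $W_0$ are positive. By property 3, for small $\delta$,
$$W_t^{(i)}\ge(1-\theta')\,r\sqrt{ct/T}\qquad\text{for all }i.$$
Add to the forest a separate edge whose two endpoints are unlabelled and have feature $0$. This does not change $\mathcal L$. Perturb both of these features by $\epsilon/\sqrt2$. Since $\tanh'(0)=1$,
$$\liminf_{\epsilon\to0}\frac{\mathcal R_\epsilon[f_{W_t}]}\epsilon\ge\prod_{i=1}^TW_t^{(i)}\ge\Big((1-\theta')\,r\sqrt{ct/T}\Big)^T .$$
On the other hand, $\kappa\le1$ at width one, so
$$\frac{\gamma_t}\epsilon\le\Big(\max_iW_0^{(i)}+2r+(1+\theta')\,r\,\rho_t/\sqrt T\Big)^T .$$
As $t\to\infty$, the ratio of the two right-hand sides tends to $\big(\frac{1-\theta'}{1+\theta'}\big)^T>1-\theta$. This proves part 3. ∎
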